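\documentclass[letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\done}{\hfill\mbox{$\blacksquare$}}

\begin{document}

\title{\LARGE \bf Resilient Quantized Consensus\\ under Public Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus among integer-valued agents that update asynchronously, without delays, while up to $f$ malicious agents know the whole update schedule in advance. Random update times have been regarded as essential for mean subsequence reduced (MSR) algorithms to succeed on all $(f+1,f+1)$-robust graphs. We ask which fixed schedules have this property. Let $h_f=\binom{f+1}{\lfloor (f+1)/2\rfloor}$. For a periodic schedule on at least $h_f+7f+2$ agents, it is necessary and sufficient that every $h_f$ agents update together at some time. This holds for the randomized quantized algorithm under attacks that do not depend on the outcomes of the quantizers, and for the real-valued algorithm under arbitrary malicious attacks. We also show how additional robustness lowers the requirement. Over $(r,s)$-robust graphs with $s\leq f+1$ and $r+s\geq 2f+2$, the worst-case number of agents that must update together drops from exponential in $f$ to bounded as $(4r+s)/f$ passes $6$.
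\end{abstract}

\section{Introduction}

Networked control systems must keep functioning when some of their components are faulty or under attack. A basic instance is resilient consensus, in which normal agents seek a common value while up to $f$ malicious agents broadcast arbitrary ones. In mean subsequence reduced (MSR) algorithms, an agent discards the most extreme values it receives and averages the rest. With real-valued states and synchronous updates, the weighted version W-MSR succeeds exactly on the $(f+1,f+1)$-robust graphs \cite{LeBlanc}.

Dibaji, Ishii, and Tempo \cite{DIT} introduced the quantized version QW-MSR and examined the effect of asynchrony. A malicious agent sends one value at a time, but it can show different values to agents that update at different times. Accordingly, their result for deterministic update times assumes $(2f+1)$-robustness. They remarked that the attack can be prevented if all normal agents occasionally update at once. They therefore let each agent toss an independent coin to decide when to update, and concluded that randomizing the update times is essential under $(f+1,f+1)$-robustness. The sufficient condition for deterministic times was later weakened by Yuan and Ishii \cite{YuanByz,YuanQ} to $(f+1)$-strict robustness. This is the tight condition for Byzantine agents \cite{Vaidya}, and it is strictly stronger than $(f+1,f+1)$-robustness.

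These deterministic results guard against the worst schedule. In many systems, however, the schedule is designed: it is a time-slot table or a pseudorandom sequence, and a captured agent reveals it. Coin tossing makes the update times unpredictable, but it also makes agents update together, and only the second effect survives disclosure. This leads to our question: \emph{How many agents must update together for a public schedule to be as good as synchrony?}

The answer is
\begin{equation}\label{eq:h}
 h_f=\binom{f+1}{\lfloor (f+1)/2\rfloor},
\end{equation}
which equals $2,3,6,10,20$ for $f=1,\ldots,5$. Our results concern networks without delays and with at most $f$ malicious agents in total. For exact agreement of quantized states, the attack may depend on the entire schedule but not on the outcomes of the quantizers. The contributions are as follows.

First, a periodic schedule on $n\geq h_f+7f+2$ agents succeeds on every $(f+1,f+1)$-robust graph if and only if every $h_f$ agents update together at some time (Theorem~\ref{thm:main}). Thus random update times are not needed, and the size of the updating groups need not grow with $n$. On the other hand, there are undirected robust graphs on which every schedule with smaller groups fails, even one designed for that graph.

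Second, if the schedule is drawn independently at each step and then disclosed, $h_f$-wise independence of the agents' coins suffices, whereas $(h_f-1)$-wise independence does not (Corollary~\ref{cor:random}).

Third, we consider $(r,s)$-robust graphs with $s\leq f+1$ and $r+s\geq 2f+2$, a range that includes both conditions of \cite{DIT}. If $4r+s\leq(6-\varepsilon)f$, groups of $\exp(\varepsilon^2f/8)$ agents can be necessary. If $4r+s\geq(6+\varepsilon)f+2$, groups of $2\lceil4/\varepsilon\rceil$ agents suffice (Theorem~\ref{thm:transition}). For $s=f+1$, we find the exponential rate exactly (Theorem~\ref{thm:rate}).

There is a related line of work in computer science. Agents that update together act as the receivers of a multicast channel, on which a faulty sender cannot equivocate. Three-party channels were studied for exact agreement in \cite{Fitzi,Jaffe} and for iterative approximate agreement in \cite{Li}. Khan and Vaidya \cite{Khan} characterized exact agreement for arbitrary multicast channels, using algorithms that relay messages and know the topology. Our criterion for a given graph and schedule (Proposition~\ref{prop:criterion}) is in the spirit of their node-splitting condition and of the partition condition in \cite{Vaidya}. To our knowledge, the size of the groups needed to match full broadcast under MSR algorithms has not been considered. The number $h_f$ itself is classical. It counts the sets in the two middle layers of the Boolean lattice, which are extremal for families without three-member chains \cite{Erdos} and for identifying monotone Boolean functions by queries \cite{Hansel}.

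Section~\ref{sec:setup} describes the model, and Section~\ref{sec:given} treats a given graph and schedule. The main theorem is in Section~\ref{sec:universal}, and the effect of additional robustness in Section~\ref{sec:extra}. Section~\ref{sec:example} gives two examples and Section~\ref{sec:conclusion} concludes. The convergence analysis is in the Appendix.

\section{Preliminaries and Problem Setup}\label{sec:setup}

\subsection{Robust Graphs}

Let $\cG=(\cV,\mathcal{E})$ be a directed graph without self-loops on $n\geq2$ agents. The neighbors of agent $i$ form the set $\cN_i=\{j:(j,i)\in\mathcal{E}\}$. An undirected graph has each edge in both directions, and a clique is a set of agents that are all neighbors of each other. For $\mathcal{S}\subseteq\cV$, let
\[
 \cX^r_{\mathcal{S}}=\{i\in\mathcal{S}:|\cN_i\setminus\mathcal{S}|\geq r\}.
\]

\begin{definition}[\cite{LeBlanc}]\label{def:robust}\rm
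The graph is $(r,s)$-robust if all nonempty disjoint $\cV_1,\cV_2\subset\cV$ satisfy $\cX^r_{\cV_1}=\cV_1$, or $\cX^r_{\cV_2}=\cV_2$, or $|\cX^r_{\cV_1}|+|\cX^r_{\cV_2}|\geq s$. It is $r$-robust if it is $(r,1)$-robust.
\end{definition}

\subsection{Update Schedules and Algorithms}

Fix $f\geq1$. An unknown set $\cM$ of at most $f$ agents is malicious, and the other agents are normal. A \emph{schedule} is a sequence of update sets $\cU[k]\subseteq\cV$, $k\geq0$. A normal agent outside $\cU[k]$ keeps its state at time $k$. A normal agent $i\in\cU[k]$ does the following \cite{DIT,LeBlanc}.
\begin{enumerate}
\item Among the values $x_j[k]$, $j\in\cN_i$, that exceed $x_i[k]$, it discards the $f$ largest, or all of them if there are fewer than $f$. It treats the values below $x_i[k]$ symmetrically.
\item It forms a convex combination $y_i[k]$ of its own value and the retained values. Each of these has weight at least a fixed $\alpha>0$. The weights may depend on the history up to time $k$.
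\item In W-MSR, it sets $x_i[k+1]=y_i[k]$. In QW-MSR, all states are integers and it sets $x_i[k+1]=Q(y_i[k])$.
\end{enumerate}
Here $Q$ is the probabilistic quantizer of \cite{Aysal}. It returns $\lceil y\rceil$ with probability $y-\lfloor y\rfloor$ and $\lfloor y\rfloor$ otherwise, using fresh randomness at each call.

\begin{definition}\rm
A schedule is \emph{regular} if there is a $\bar{k}$ with the following property: there are arbitrarily long time intervals within which any $\bar{k}$ consecutive steps include every update set that occurs in the schedule.
\end{definition}

Periodic schedules are regular. So is almost every realization of an i.i.d.\ sequence of update sets.

\subsection{Attacks and Resilience}

An \emph{attack} is an arbitrary sequence of states $x_\mu[k]$, $\mu\in\cM$, $k\geq0$. It may be chosen with knowledge of the graph, the initial states, and the entire schedule. For the deterministic algorithm W-MSR, this covers every malicious behavior. For QW-MSR, it means that the attack does not depend on the outcomes of the quantizers; feedback is discussed in Remark~\ref{rem:scope}.

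Let $\underline{x}[k]$ and $\overline{x}[k]$ be the smallest and largest normal states, and call their difference the \emph{spread}.

\begin{definition}\rm
An algorithm is \emph{resilient} on a graph under a schedule if the following hold for every $\cM$ with $|\cM|\leq f$, all initial states, and every attack:
\begin{enumerate}
\item Safety: The normal states stay in $[\underline{x}[0],\overline{x}[0]]$.
\item Agreement: For W-MSR, the normal states converge to a common limit. For QW-MSR, they almost surely take a common constant value from some finite time on.
\end{enumerate}
\end{definition}

The problem is to find the schedules under which these algorithms are resilient on all $(f+1,f+1)$-robust graphs.

\section{Resilient Consensus for a Given Schedule}\label{sec:given}

\subsection{Characterization Based on Traps}

Suppose that the attacker wants to hold a set $\cL$ of normal agents at a low value and a set $\cR$ at a high value. At each step, a set $Z$ of malicious agents shows the low value and the others show the high one. The next definition describes when this cannot be done.

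\begin{definition}\rm
A \emph{division} is a triple $(\cM,\cL,\cR)$ of disjoint subsets of $\cV$ with $|\cM|\leq f$ and $\cL,\cR\neq\emptyset$. A set $Z\subseteq\cM$ \emph{exposes} agent $i$ if
\begin{align*}
 &i\in\cL\ \text{ and }\ |\cN_i\setminus(\cL\cup Z)|\geq f+1,\quad\text{or}\\
 &i\in\cR\ \text{ and }\ |\cN_i\setminus(\cR\cup(\cM\setminus Z))|\geq f+1.
\end{align*}
A set $\cW\subseteq\cV$ is a \emph{trap} for the division if every $Z\subseteq\cM$ exposes some agent of $\cW$.
\end{definition}

Note that any superset of a trap is a trap.

\begin{proposition}\label{prop:criterion}\rm
For a graph and a regular schedule, the following are equivalent:
\begin{enumerate}[(a)]
\item For every division, some update set is a trap.
\item QW-MSR is resilient.
\item W-MSR is resilient.
\end{enumerate}
Condition (a) is necessary for each of (b) and (c) even if the schedule is not regular.
\end{proposition}

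\textit{Proof}: (Necessity) Suppose that no update set is a trap for $(\cM,\cL,\cR)$. For each $k$, choose $Z[k]\subseteq\cM$ that exposes no agent of $\cU[k]$. Let $D$ be any positive integer. Start the agents of $\cR$ at $D$ and the other normal agents at $0$. At time $k$, let the agents of $Z[k]$ show $0$ and those of $\cM\setminus Z[k]$ show $D$. By induction on $k$, an updating agent of $\cL\cup\cR$ receives at most $f$ values different from its own, and it discards them all. Hence $\cL$ stays at $0$ and $\cR$ at $D$ forever.

(Sufficiency) See the Appendix. \done

Define the \emph{simultaneity number} of $\cG$ by
\[
 \sigma(\cG)=\max_{(\cM,\cL,\cR)}\ \min\{|\cW|:\cW\text{ is a trap}\},
\]
with $\sigma(\cG)=\infty$ if some division has no trap. By the proposition, every schedule whose update sets all have fewer than $\sigma(\cG)$ agents fails on $\cG$. If $\sigma(\cG)$ is finite, cycling through all sets of that size succeeds. So $\sigma(\cG)$ is exactly the number of agents that must be able to update together.

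\begin{remark}\label{rem:scope}\rm
The criterion is not tied to the details of the model.

(i) Suppose that the malicious states at time $k$ may depend on all normal states up to time $k$. The Appendix shows that for a regular schedule satisfying (a), the spread of QW-MSR still becomes at most one almost surely. If (a) fails, the attack above maintains any spread $D$. Thus (a) characterizes agreement within one quantization level under such feedback. We do not claim exact agreement in this case.

(ii) The attack defeats every safe rule in which the next state of an updating agent depends only on the graph, the time, fresh randomness, and the current states of the agent and its neighbors. Indeed, suppose that at most $f$ neighbors differ from the agent's value $c$. The same view occurs when those neighbors are malicious and all normal agents start at $c$. Safety therefore forces the agent to keep $c$.
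\end{remark}

\subsection{Complete Graphs}

On complete graphs, it is enough that suitable pairs update together.

\begin{corollary}\label{cor:complete}\rm
Let $\cG$ be complete with $n\geq2f+1$, and take a regular schedule in which every agent updates. Each of the two algorithms is resilient if and only if either $n\geq3f+1$, or for any two disjoint sets of $n-2f$ agents there is an update set meeting both.
\end{corollary}

\textit{Proof}: Consider a division. If $|\cL|+|\cM|<n-f$, every agent of $\cL$ is exposed by every $Z$ and is a trap by itself. The same holds for $\cR$. In the remaining case, $|\cL|,|\cR|\geq n-f-|\cM|\geq n-2f$, and $|\cL|+|\cR|+|\cM|\leq n$ gives $n\leq3f$. Then $Z=\cM$ exposes no agent of $\cL$, and $Z=\emptyset$ exposes no agent of $\cR$. On the other hand, every $Z$ exposes all of $\cL$ or all of $\cR$, since the disjoint sets $\cL\cup Z$ and $\cR\cup(\cM\setminus Z)$ cannot both have $n-f$ or more agents. So the traps are exactly the sets meeting both $\cL$ and $\cR$. Finally, if $n\leq3f$, any two disjoint sets of size $n-2f$ leave at least $f$ agents, and they form a division of this last kind with $|\cM|=f$. Now apply Proposition~\ref{prop:criterion}. \done

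\section{Universal Schedules: Resilience via Simultaneous Updates}\label{sec:universal}

\subsection{Characterization of the Schedules}

For general robust graphs, pairs are far from enough. The following is our main result, with $h_f$ as in \eqref{eq:h}.

\begin{theorem}\label{thm:main}\rm
For a regular schedule on $n\geq h_f+7f+2$ agents, the following are equivalent:
\begin{enumerate}[(i)]
\item Every set of at most $h_f$ agents is contained in some update set.
\item QW-MSR is resilient on every $(f+1,f+1)$-robust graph on $\cV$.
\item W-MSR is resilient on every $(f+1,f+1)$-robust graph on $\cV$.
\end{enumerate}
Condition (i) is sufficient for every $n$. If $n\geq2h_f+12f+4$, the equivalence also holds with (ii) and (iii) restricted to undirected graphs.
\end{theorem}

We need three lemmas. The first is the form in which robustness is used.

\begin{lemma}\label{lem:use}\rm
Let $\cG$ be $(r,s)$-robust and let $(\cM,\cL,\cR)$ be a division. Let $Z_1,Z_2\subseteq\cM$ be disjoint with $|Z_1|+|Z_2|\leq s-1$. Then some agent of $\cL$ has at least $r$ neighbors outside $\cL\cup Z_1$, or some agent of $\cR$ has at least $r$ neighbors outside $\cR\cup Z_2$.
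\end{lemma}

\textit{Proof}: Take $\cV_1=\cL\cup Z_1$ and $\cV_2=\cR\cup Z_2$. Each alternative in Definition~\ref{def:robust} puts an agent of $\cL\cup\cR$ in $\cX^r_{\cV_1}\cup\cX^r_{\cV_2}$. \done

The second lemma helps to verify the robustness of our constructions.

\begin{lemma}\label{lem:cliques}\rm
Let $\cV$ be partitioned into $\cM$ and two cliques $\cL$ and $\cR$. Suppose that each clique contains $2r-1$ agents, called anchors, that are neighbors of every agent of $\cM$. If the pair $\cV_1,\cV_2$ violates Definition~\ref{def:robust}, then, after possibly exchanging the two sets,
\begin{gather*}
 |\cL\setminus\cV_1|\leq r-1,\qquad |\cR\setminus\cV_2|\leq r-1,\\
 \cV_1\setminus\cL\subseteq\cX^r_{\cV_1},\qquad \cV_2\setminus\cR\subseteq\cX^r_{\cV_2}.
\end{gather*}
\end{lemma}

\textit{Proof}: Call the agents of $\cV_\ell\setminus\cX^r_{\cV_\ell}$ sheltered. Both sets contain sheltered agents. If an agent of $\cM$ were sheltered in one set, that set would contain $r$ anchors of each clique. Every agent of the other set would have $r$ of these anchors as neighbors, and so could not be sheltered. Hence all sheltered agents lie in $\cL\cup\cR$.

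A sheltered agent of $\cV_\ell$ in $\cL$ forces $|\cL\setminus\cV_\ell|\leq r-1$. As $|\cL|\geq2r-1$, this holds for at most one $\ell$. The same is true for $\cR$. Therefore one set has all its sheltered agents in $\cL$, and the other has all of them in $\cR$. \done

The third lemma provides the extremal graphs.

\begin{lemma}\label{lem:extremal}\rm
For $n\geq h_f+7f+2$, there is an $(f+1,f+1)$-robust graph on $n$ agents with a division all of whose traps contain one fixed set of $h_f$ agents. For $n\geq2h_f+12f+4$, the graph can be taken to be undirected.
\end{lemma}

\textit{Proof}: Let $a=\lfloor(f+1)/2\rfloor$ and $b=f+1-a$. Then $1\leq a,b\leq f$ and $\binom{f}{a}+\binom{f}{b}=h_f$. We build a graph as in Lemma~\ref{lem:cliques}, with $r=f+1$ and $|\cM|=f$, that has the following properties. An external neighbor of an agent is a neighbor outside its clique.
\begin{enumerate}[(G1)]
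\item For each $a$-subset $A$ of $\cM$, the clique $\cL$ contains a \emph{sentinel} $u_A$, whose external neighbors are the agents of $A$ and $b$ agents of $\cR$. For each $b$-subset $B$ of $\cM$, the clique $\cR$ contains a sentinel $v_B$, whose external neighbors are the agents of $B$ and $a$ agents of $\cL$.
\item There are sets $\cF_1\subset\cL$ and $\cF_2\subset\cR$, each of $3f+1$ further agents, joined by an undirected $f$-regular bipartite graph. These agents have no other external neighbors.
\item Every agent of $\cL\cup\cR$ that is not a sentinel has at most $f$ external neighbors.
\end{enumerate}

In the directed case, choose the sentinels' neighbors in the opposite clique from $\cF_1\cup\cF_2$, and let each agent of $\cM$ have all other agents as neighbors. This uses $h_f+7f+2$ agents.

In the undirected case, split the sentinels of each clique into as few groups of size at most $f$ as possible. For each group in $\cL$, add $b$ new agents to $\cR$ and join them to the whole group. For each group in $\cR$, add $a$ new agents to $\cL$ in the same way. Since $a,b\leq f$, this adds fewer than $h_f+a+b$ agents, hence at most $h_f+f$. Finally, add $2f+1$ anchors to each clique and join them to all of $\cM$. The total is at most $2h_f+12f+4$. In both cases, any remaining agents are put in $\cL$ with no external neighbors.

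\emph{Robustness.} Suppose that $\cV_1,\cV_2$ violate $(f+1,f+1)$-robustness, and order them as in Lemma~\ref{lem:cliques}. Let $e_1=|\cL\setminus\cV_1|$ and $e_2=|\cR\setminus\cV_2|$, both at most $f$. We claim that $e_1=e_2=0$. If not, assume that $e_1\geq\max\{e_2,1\}$; the other case is symmetric. An agent $i\in\cF_1\cap\cV_1$ has
\[
 e_1+f-|\cN_i\cap\cF_2\cap\cV_1|
\]
neighbors outside $\cV_1$. It thus belongs to $\cX^{f+1}_{\cV_1}$ unless it has at least $e_1$ neighbors in $\cF_2\cap\cV_1$. That set has at most $e_2\leq e_1$ agents, each adjacent to $f$ agents of $\cF_1$, so there are at most $f$ exceptions. Hence $|\cX^{f+1}_{\cV_1}|\geq3f+1-e_1-f\geq f+1$, a contradiction.

Therefore $\cV_1=\cL\cup Z_1$ and $\cV_2=\cR\cup Z_2$ with $Z_1,Z_2\subseteq\cM$. The set $\cX^{f+1}_{\cV_1}$ contains $Z_1$ by Lemma~\ref{lem:cliques}, and it contains each $u_A$ with $A\cap Z_1=\emptyset$. Since $\binom{m}{a}\geq m-a+1$ for all $m\geq0$, its size is at least
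\begin{equation}\label{eq:count}
 |Z_1|+\binom{f-|Z_1|}{a}\geq f-a+1.
\end{equation}
Likewise $|\cX^{f+1}_{\cV_2}|\geq f-b+1$. The two bounds add up to $f+1$, which is again a contradiction.

\emph{Traps.} In the division $(\cM,\cL,\cR)$, only sentinels can be exposed, by (G3). A set $Z$ exposes $u_A$ exactly when $A\subseteq\cM\setminus Z$, and it exposes $v_B$ exactly when $B\subseteq Z$. The set $Z=\cM\setminus A$ has $b-1$ elements, so it exposes $u_A$ alone. The set $Z=B$ omits $a-1$ elements, so it exposes $v_B$ alone. Thus every trap contains all $h_f$ sentinels. \done

\textit{Proof of Theorem~\ref{thm:main}}: (Necessity) If (i) fails, some set of exactly $h_f$ agents lies in no update set. Take the graph of Lemma~\ref{lem:extremal} with these agents as its sentinels. No update set is a trap for the division given there, so neither algorithm is resilient by Proposition~\ref{prop:criterion}.

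(Sufficiency) Let $\cG$ be $(f+1,f+1)$-robust. By Proposition~\ref{prop:criterion}, it is enough to show that every division has a trap of size at most $h_f$. Lemma~\ref{lem:use}, with $Z_1=Z$ and $Z_2=\cM\setminus Z$, shows that $\cL\cup\cR$ is a trap. Let $\cW\subseteq\cL\cup\cR$ be a trap that is minimal under inclusion. For each $i\in\cW$, there is then a set $Z^{(i)}\subseteq\cM$ that exposes $i$ and no other agent of $\cW$. These sets are distinct.

An exposed agent of $\cL$ stays exposed when $Z$ shrinks. Hence, for distinct $i,j\in\cW\cap\cL$, the inclusion $Z^{(i)}\subseteq Z^{(j)}$ would make $Z^{(i)}$ expose $j$, which is impossible. So the sets $Z^{(i)}$ with $i\in\cW\cap\cL$ form an antichain. An exposed agent of $\cR$ stays exposed when $Z$ grows, so those with $i\in\cW\cap\cR$ form an antichain too. The whole family therefore contains no chain of three sets.

By a theorem of Erd\H{o}s \cite{Erdos}, a family of subsets of an $m$-set with no such chain has at most
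\[
 \binom{m}{\lfloor m/2\rfloor}+\binom{m}{\lfloor m/2\rfloor+1}=h_m
\]
members. With $m=|\cM|\leq f$, we obtain $|\cW|\leq h_f$. \done

The proof shows that $\sigma(\cG)\leq h_f$ for every $(f+1,f+1)$-robust graph, with equality for the graphs of Lemma~\ref{lem:extremal}. On those graphs, knowing the topology does not help the designer of the schedule to use smaller groups. For $n=h_f+7f+2$, we have $f=O(\log n)$, and all but $O(\log n)$ agents must update at the same instant.

\subsection{Role of Randomized Update Times}

We can now say what a random schedule must provide once it has been disclosed.

\begin{corollary}\label{cor:random}\rm
Let $n\geq h_f+7f+2$, and let the sets $\cU[k]$ be i.i.d.\ and revealed before the attack is chosen.
\begin{enumerate}[(i)]
\item Almost every realization makes the two algorithms resilient on all $(f+1,f+1)$-robust graphs if and only if every $h_f$ agents update together with positive probability.
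\item It suffices that the events $\{i\in\cU[k]\}$, $i\in\cV$, have positive probabilities and are $h_f$-wise independent. Independence of order $h_f-1$ does not suffice.
\item If the agents update independently with probability $p$, there are an $(f+1,f+1)$-robust graph, initial states, and an attack for which the expected time until the spread first decreases is at least $p^{-h_f}$.
\end{enumerate}
\end{corollary}

\textit{Proof}: Almost surely, the schedule is regular and its update sets are exactly the sets of positive probability. So Theorem~\ref{thm:main} gives (i) and the first part of (ii). For the second part, fix a set $\cW$ of $h_f$ agents. Use fair coins conditioned on an odd number of agents of $\cW$ being idle. Any $h_f-1$ of the $n$ coins are independent and fair, but the agents of $\cW$ never all update together. For (iii), use the graph of Lemma~\ref{lem:extremal}. The attack in Proposition~\ref{prop:criterion} works until the first step at which all sentinels update, and this has probability $p^{h_f}$ at each step. \done

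Thus, against the attacks considered here, the random update times of \cite{DIT} remain effective even if they are not secret. Once they are disclosed, however, the convergence time for a fixed $p<1$ can be doubly exponential in $f$.

\section{Resilience under Additional Robustness}\label{sec:extra}

We next ask how much robustness is needed to avoid exponentially large groups. Throughout this section,
\[
 1\leq s\leq f+1,\qquad r+s\geq2f+2.
\]
Every $(r,s)$-robust graph in this range is $(f+1,f+1)$-robust \cite[Lemma~II.2]{DIT}. Let $\sigma_f(r,s)$ be the maximum of $\sigma(\cG)$ over $(r,s)$-robust graphs of all sizes, so that $\sigma_f(f+1,f+1)=h_f$. We write $\nu=r-f-1\geq0$.

\subsection{Transition from Exponential to Bounded Groups}

\begin{theorem}\label{thm:transition}\rm
Let $\gamma=4r+s-6f-2$.
\begin{enumerate}[(i)]
\item If $\gamma\geq1$, then $\sigma_f(r,s)\leq2\bigl\lceil f/\lceil\gamma/4\rceil\bigr\rceil$. In particular, $\sigma_f(r,s)\leq\min\{2f,\,2\lceil4f/\gamma\rceil\}$.
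\item If $\gamma\leq0$, then some undirected $(r,s)$-robust graph has $\sigma(\cG)\geq\exp(\gamma^2/(8f))$.
\end{enumerate}
\end{theorem}

On the line $r+s=2f+2$, which joins the two conditions of \cite{DIT}, the transition occurs near $r=4f/3$. For $s=f+1$, it occurs near $r=5f/4$. The lower bound rests on the following construction.

\begin{lemma}\label{lem:general}\rm
Let $1\leq a,b\leq f$ and $a+b\leq2f+2-s$. Let $Z$ be a random subset of an $f$-set $\cM$ such that
\[
 \mathrm{Prob}\{|A\cap Z|\leq\nu\}\leq\pi,\quad
 \mathrm{Prob}\{|B\setminus Z|\leq\nu\}\leq\pi
\]
for all $a$-subsets $A$ and $b$-subsets $B$ of $\cM$. Then some undirected $(r,s)$-robust graph has $\sigma(\cG)\geq1/\pi$.
\end{lemma}

\textit{Proof}: For each $a$-subset $A$, put $r$ sentinels in $\cL$. Join each of them to $A$ and to $r-a$ new agents of $\cR$, called its helpers. No helper is shared. For each $b$-subset $B$, similarly put $r$ sentinels in $\cR$, each joined to $B$ and to $r-b$ helpers of its own in $\cL$. Add $2r-1$ anchors to each side, join them to all of $\cM$, and make $\cL$ and $\cR$ cliques.

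Suppose that $\cV_1,\cV_2$ violate $(r,s)$-robustness, and order them as in Lemma~\ref{lem:cliques}. Let $Z_1=\cM\cap\cV_1$ and $C=\binom{f-|Z_1|}{a}$. There are $rC$ sentinels in $\cL$ whose set $A$ avoids $Z_1$. At most $r-1$ of them lie outside $\cV_1$, so at least $C$ lie inside. Each of the latter either belongs to $\cX^r_{\cV_1}$ or has a helper in $\cV_1\setminus\cL\subseteq\cX^r_{\cV_1}$. Counting $Z_1$ as well, we get $|\cX^r_{\cV_1}|\geq f-a+1$ as in \eqref{eq:count}. Likewise $|\cX^r_{\cV_2}|\geq f-b+1$. The sum is at least $s$, a contradiction.

In the division $(\cM,\cL,\cR)$, helpers and anchors have at most $f$ external neighbors and are never exposed. A sentinel in $\cL$ is exposed exactly when $r-|A\cap Z|\geq f+1$, that is, when $|A\cap Z|\leq\nu$. One in $\cR$ is exposed exactly when $|B\setminus Z|\leq\nu$. By the union bound, every trap $\cW$ satisfies $\pi|\cW|\geq1$. \done

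For the upper bounds, we may assume that $|\cM|=f$. If it is smaller, add dummy elements that are nobody's neighbors. This does not change the traps, and Lemma~\ref{lem:use} remains valid.

\textit{Proof of Theorem~\ref{thm:transition}}: (i) Fix a division and identify $\cM$ with the integers modulo $f$. Let $d=\lceil\gamma/4\rceil-1$. Call the multiples of $d+1$ in $\{0,\ldots,f-1\}$ starting points. For a starting point $c$, list $\cM$ as $c+1,\ldots,c+f$. For $0\leq\ell\leq s-1$, let $Z_1(c,\ell)$ consist of the first $\ell$ elements, and let $Z_2(c,\ell)$ consist of the last $\ell'=s-1-\ell$ elements. These sets are disjoint.

For each $\ell$, Lemma~\ref{lem:use} supplies an agent of $\cL$ or of $\cR$. Among those supplied in $\cL$, keep the one for the largest $\ell$. Among those supplied in $\cR$, keep the one for the smallest $\ell$. Since $Z_1$ grows and $Z_2$ shrinks with $\ell$, the conclusion of Lemma~\ref{lem:use} holds for every $\ell$ with one of these at most two agents. Let $\cW$ collect the kept agents over all starting points, so that $|\cW|\leq2\lceil f/(d+1)\rceil$.

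To show that $\cW$ is a trap, take $Z\subseteq\cM$, and put $z=|Z|$ and $Z'=\cM\setminus Z$. It suffices to find $c$ and $\ell$ with
\begin{equation}\label{eq:close}
 |Z\setminus Z_1(c,\ell)|\leq\nu,\qquad |Z'\setminus Z_2(c,\ell)|\leq\nu,
\end{equation}
for then the corresponding agent of $\cW$ is exposed, as $r-\nu=f+1$. Note that $f-(s-1)\leq\nu$. Hence $\ell=0$ works if $z\leq\nu$, and $\ell=s-1$ works if $f-z\leq\nu$. Assume from now on that $z$ and $f-z$ both exceed $\nu$.

We choose $c$ as in the cycle lemma \cite{Dvoretzky}. The function
\[
 \psi(t)=|\{1\leq j\leq t: j\bmod f\in Z\}|-tz/f
\]
has period $f$ and changes by at most one per step. Take a minimizer in $\{0,\ldots,f-1\}$, and let $c$ be the largest starting point not exceeding it. Then $\psi(t)-\psi(c)\geq-d$ for all $t$. Applying this at $t=c+\ell$ and $t=c+f-\ell'$ gives
\begin{align*}
 |Z\setminus Z_1(c,\ell)|&\leq z(f-\ell)/f+d,\\
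 |Z'\setminus Z_2(c,\ell)|&\leq(f-z)(f-\ell')/f+d.
\end{align*}
Let $g=\nu+1-d$. From $4d\leq\gamma-1$, we get $4g\geq2f+3-s>0$. Both right-hand sides are less than $\nu+1$, and so \eqref{eq:close} holds, provided that
\[
 \ell\geq\ell_1:=\Bigl\lfloor f-\frac{gf}{z}\Bigr\rfloor+1,\quad
 \ell'\geq\ell_2:=\Bigl\lfloor f-\frac{gf}{f-z}\Bigr\rfloor+1.
\]
Here $\ell_1,\ell_2\geq1$ because $g\leq\min\{z,f-z\}$. Since $f/z+f/(f-z)\geq4$, we have $\ell_1+\ell_2\leq2f+2-4g\leq s-1$. Thus $\ell=\ell_1$ works.

(ii) Take $a=b=\lfloor(2f+2-s)/2\rfloor$, which lies between $1$ and $f$, and let $Z$ be uniform over all subsets of $\cM$. Both $|A\cap Z|$ and $|B\setminus Z|$ are sums of $a$ independent fair bits, and
\[
 a/2-\nu\geq(3-\gamma)/4>|\gamma|/4.
\]
By Hoeffding's inequality \cite{Hoeffding}, such a sum is at most $a/2-t$ with probability at most $\exp(-2t^2/a)$ for $t\geq0$. So Lemma~\ref{lem:general} applies with $\pi=\exp(-\gamma^2/(8f))$. \done

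\subsection{The Exponential Rate}

For $s=f+1$, the growth below the transition can be determined up to polynomial factors. Let $H$ denote the binary entropy function.

\begin{theorem}\label{thm:rate}\rm
Let $\nu$ be an integer with $0\leq\nu\leq f/4$, and let $E=1-H(2\nu/f)$. Then
\[
 \frac{2^{Ef}}{f+1}\leq\sigma_f(f+1+\nu,f+1)\leq(f+1)^4\,2^{Ef}.
\]
\end{theorem}

\textit{Proof}: Let $\delta=\nu/f$. If one of two $z$-subsets $Y,Z$ of $\cM$ is fixed and the other is uniform, then $|Z\setminus Y|=|Y\setminus Z|$ is at most $\nu$ with probability
\[
 P_z=\binom{f}{z}^{-1}\sum_{t=0}^{\nu}\binom{z}{t}\binom{f-z}{t}.
\]

(Lower bound) The case $f=1$ is trivial. Otherwise, let $z=\lfloor f/2\rfloor$. Lemma~\ref{lem:general} applies with $a=f-z$, $b=z$, a uniform $z$-subset $Z$, and $\pi=P_z$. We have $\binom{z}{t}\binom{f-z}{t}\leq\binom{f}{2t}$, as well as the standard bounds $\sum_{j\leq2\nu}\binom{f}{j}\leq2^{fH(2\delta)}$ and $\binom{f}{z}\geq2^f/(f+1)$. Hence $P_z\leq(f+1)2^{-Ef}$.

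(Upper bound) Fix a division. For $Y\subseteq\cM$, apply Lemma~\ref{lem:use} with $Z_1=Y$ and $Z_2=\cM\setminus Y$. The resulting agent is exposed by every $Z$ with $|Z|=|Y|$ and $|Z\setminus Y|\leq\nu$; say that $Y$ covers such $Z$. We use the usual random construction of covering codes \cite{Cohen}. Draw $\lceil f/P_z\rceil$ independent uniform $z$-subsets $Y$. The expected number of uncovered $z$-subsets is at most $2^fe^{-f}<1$, so some choice covers them all. Doing this for each $z$ gives a trap of size at most $(f+1)^2/\min_zP_z$.

It remains to show that $P_z\geq(f+1)^{-2}2^{-Ef}$ for all $z$. Put $p=z/f$. If $p(1-p)\leq\delta$, the mean of $|Z\setminus Y|$ is at most $\nu$, and Markov's inequality gives $P_z\geq1/(\nu+1)$. Otherwise $\nu<\min\{z,f-z\}$. Keep only the term $t=\nu$, and use $2^{mH(t/m)}/(m+1)\leq\binom{m}{t}\leq2^{mH(t/m)}$. This gives $P_z\geq(f+1)^{-2}2^{-fI(p)}$, where
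\[
 I(p)=H(p)-pH\Bigl(\frac{\delta}{p}\Bigr)-(1-p)H\Bigl(\frac{\delta}{1-p}\Bigr).
\]
Its derivative is
\[
 I'(p)=\log_2\frac{(1-p)^2(p-\delta)}{p^2(1-p-\delta)}.
\]
The numerator minus the denominator equals $(1-2p)(p(1-p)-\delta)$. So on the interval where $p(1-p)>\delta$, we have $I(p)\leq I(1/2)=E$. \done

\section{Illustrative Examples}\label{sec:example}

Both examples have $f=2$, so that $h_f=3$.

\subsubsection{A Network Where Pairs Suffice}
In \cite[Section~IV-B]{DIT}, agents 1 and 2 of a complete graph on six agents are malicious, the pairs $\{3,4\}$ and $\{5,6\}$ update alternately, and consensus fails. Corollary~\ref{cor:complete} identifies the cause: no update set meets both pairs. Now let the schedule cycle through the nine pairs that are not edges of the hexagon $1,2,\ldots,6,1$. The hexagon contains no four-cycle, so any two disjoint pairs are both met by one of these nine. Hence both algorithms are resilient on the same graph, with only two agents updating at a time.

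\subsubsection{A Network Where Triples Are Needed}
The directed graph of Lemma~\ref{lem:extremal} has 19 agents and is $(3,3)$-robust. Write $\cM=\{1,2\}$, so that the sentinels are $u_{\{1\}}$, $u_{\{2\}}$, and $v_{\{1,2\}}$. Start $\cL$ at $0$ and $\cR$ at $10$. If at most two agents update at a time, some sentinel is idle, and the malicious agents act as follows:
\begin{center}
\begin{tabular}{c|cc}
Idle sentinel & $x_1[k]$ & $x_2[k]$\\ \hline
$u_{\{1\}}$ & 10 & 0\\
$u_{\{2\}}$ & 0 & 10\\
$v_{\{1,2\}}$ & 0 & 0
\end{tabular}
\end{center}
The idle sentinel is then the only normal agent with three neighbors that differ from it, so no normal state ever changes. By Theorem~\ref{thm:main}, cycling through all triples restores resilience.

\section{Conclusion}\label{sec:conclusion}

For delay-free networks with at least $h_f+7f+2$ agents, we have characterized the regular public schedules under which MSR algorithms succeed on all $(f+1,f+1)$-robust graphs. In the quantized case, exact agreement was shown for attacks that do not depend on the quantizers' outcomes. The schedule need not be random, but every $h_f$ agents must update together. In the range of $(r,s)$ considered, additional robustness removes the exponential dependence on $f$ once $4r+s$ exceeds about $6f$.

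Three questions remain open: the exact exponential rate for $s\leq f$, the threshold for networks with fewer than $h_f+7f+2$ agents, and the corresponding problem for locally bounded adversaries.

\section*{Appendix: Proof of Sufficiency in Proposition~\ref{prop:criterion}}

Assume (a). Values outside $[\underline{x}[k],\overline{x}[k]]$ come from at most $f$ agents and are the most extreme ones, so they are discarded. Averaging does not leave this interval, and neither does rounding when its endpoints are integers. Hence the intervals $[\underline{x}[k],\overline{x}[k]]$ are nested. This proves safety, and it shows that agreement persists once reached. We also use the following fact and its mirror image:

\begin{enumerate}
\item[(F)] If an updating normal agent $i$ has $f+1$ neighbors with values at least $\theta>x_i[k]$, then it retains a value that is at least $\theta$.
\end{enumerate}

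Let $T=\bar{k}(2n)^{4^n}$. By regularity and (a), there are infinitely many disjoint \emph{good} intervals of $T$ steps. In such an interval, any $\bar{k}$ consecutive update sets include a trap for each division. Fix a good interval starting at $k_0$, and condition on the history up to $k_0$. Shift all values so that $\underline{x}[k_0]=0$ and $\overline{x}[k_0]=\Delta$, and suppose that $\Delta>0$. From then on, all normal and all retained values lie in $[0,\Delta]$.

The first two cases below adapt the shrinking-set arguments of \cite{LeBlanc} and \cite{DIT}. The third needs a different argument, because an agent that leaves one extreme value then lands on the other.

\emph{Case 1: W-MSR.} Let $\epsilon_t=\alpha^t\Delta/2$ and
\begin{align*}
 \cL_t&=\{i\notin\cM:x_i[k_0+t]<\epsilon_t\},\\
 \cR_t&=\{i\notin\cM:x_i[k_0+t]>\Delta-\epsilon_t\},\\
 Z_t&=\{\mu\in\cM:x_\mu[k_0+t]<\Delta/2\}.
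\end{align*}
Each agent gives its own value weight at least $\alpha$, so $\cL_{t+1}\subseteq\cL_t$ and $\cR_{t+1}\subseteq\cR_t$. While both sets are nonempty, $(\cM,\cL_t,\cR_t)$ is a division. Suppose that an updating agent of $\cL_t$ is exposed by $Z_t$. By (F), it retains a value of at least $\epsilon_t$, and so it is not in $\cL_{t+1}$. The same holds for $\cR_t$.

The two sets therefore cannot both remain nonempty and unchanged for $\bar{k}$ steps, since one of those update sets is a trap. So one of them is empty at $t=n\bar{k}$, and the spread is then at most $(1-\alpha^{n\bar{k}}/2)\Delta$. This contraction occurs in every good interval, which proves (c).

\emph{Case 2: QW-MSR with $\Delta\geq2$.} An average $y_i[k]\in(0,\Delta)$ lies in $[\alpha,\Delta-\alpha]$, because it combines integers with weights at least $\alpha$. It is thus rounded into $\{1,\ldots,\Delta-1\}$ with conditional probability at least $\alpha$. With probability at least $\alpha^{nT}$, this happens to all such averages in the good interval.

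Let $\cL_t$ and $\cR_t$ be the sets of normal agents with values $0$ and $\Delta$ at time $k_0+t$, and define $Z_t$ as before. On the event above, no agent enters either set. By (F), an exposed updating agent leaves its set. As in Case~1, one set is empty at $t=n\bar{k}$, so the spread has decreased. This argument also applies when the malicious states depend on past and present normal states, which proves the claim in Remark~\ref{rem:scope}(i).

\emph{Case 3: QW-MSR with $\Delta=1$.} Assign to each time $k$ in the good interval the letter $(\cU[k],Z[k])$, where $Z[k]=\{\mu\in\cM:x_\mu[k]\leq0\}$. There are at most $4^n$ possible letters. The attack is a fixed sequence, so the resulting word is determined at time $k_0$.

We claim that a word of length $\bar{k}(2n)^m$ with at most $m$ distinct letters contains $2n$ consecutive blocks, each of length at least $\bar{k}$, that all have the same set of letters. To see this, cut the word into $2n$ equal blocks. If every block contains every letter of the word, we are done; this is always so for $m=1$. Otherwise some block has at most $m-1$ letters, and induction applies to it.

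Take such blocks in our word, and let $\Sigma$ be their common set of letters. Every noninteger average lies in $[\alpha,1-\alpha]$. So with probability at least $\alpha^{nT}$, all such averages are rounded up during the first $n$ blocks and down during the last $n$. We show that on this event the agents agree by the end of the last block. Suppose that they do not.

During the first $n$ blocks, an agent with value $1$ has a positive average and stays at $1$. The set of normal agents with value $0$ can thus only shrink, and it stays nonempty. Hence it equals a fixed set $\cL$ before and after every step of some block. Each letter of $\Sigma$ occurs in that block, so (F) gives
\begin{equation}\label{eq:L}
 |\cN_i\setminus(\cL\cup Z)|\leq f
\end{equation}
for all $(\cU,Z)\in\Sigma$ and $i\in\cL\cap\cU$. Only letters of $\Sigma$ occur in the later blocks. By \eqref{eq:L} and induction on time, the agents of $\cL$ keep the value $0$ to the end of the last block.

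By the mirror argument, the set of normal agents with value $1$ equals a fixed nonempty set $\cR$ throughout one of the last $n$ blocks, and
\begin{equation}\label{eq:R}
 |\cN_i\setminus(\cR\cup(\cM\setminus Z))|\leq f
\end{equation}
for all $(\cU,Z)\in\Sigma$ and $i\in\cR\cap\cU$. Since the agents of $\cL$ still have value $0$, the sets $\cL$ and $\cR$ are disjoint, and $(\cM,\cL,\cR)$ is a division. By \eqref{eq:L} and \eqref{eq:R}, no update set in any of the blocks is a trap for it. This is impossible, because a block contains $\bar{k}$ consecutive steps of a good interval.

By Cases 2 and 3, a positive spread decreases during each good interval with conditional probability at least $\alpha^{nT}$. The spread is a nonincreasing integer and there are infinitely many good intervals. It therefore reaches zero almost surely, which proves (b). \done

\end{document}
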